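# A Sharp Regularization Threshold for a Composite-Step Trust Region Method without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

The filter method of Su, Liu, and Lu regularizes its quasi-normal step with a parameter $\xi$ and is analyzed under a full rank assumption. We keep their step and stopping test, use a funnel acceptance rule, and drop the rank assumption. The parameter may depend on the violation $\theta$, with $\xi(\theta)$ nondecreasing and $\xi(\theta)/\theta$ nonincreasing. For bounded objectives, bounded Lipschitz first derivatives, and bounded model Hessians, we prove that the method always passes the test or approaches infeasible stationarity if and only if $\xi(\theta)/\theta\to\infty$ as $\theta\to0$. Under a Łojasiewicz inequality with exponent $\nu\in[1/2,1)$, we also determine its worst-case iteration count. For $\xi=\theta^\delta$, $0\le\delta<1$, the exact order is $\epsilon^{-2-2\nu/(1-\delta)}$. All examples have three variables.

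## 1. Introduction

This paper concerns the problem
$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{P}$$
where $f:R^n\to R$ and $c:R^n\to R^m$ are continuously differentiable. Write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, $\theta=\|c\|$, and $h=\theta^2$. Let the columns of $W$ be an orthonormal basis of the null space of $A^T$, and put $\hat g=W^Tg$. A subscript $k$ denotes evaluation at $x_k$. We ask when an algorithm passes the unscaled test
$$\|\hat g_k\|+h_k\le\epsilon.\tag{1}$$
Since $\|\hat g\|=\min_\lambda\|g+A\lambda\|$, this test makes sense whatever the rank of $A$.

Composite-step trust region methods are usually analyzed under a regularity assumption on the constraints [1, 2]. Su, Liu, and Lu [3] combined such a step with a variant of the area filter of Gould and Toint [4]. Their Theorem 15 states that $\liminf(\|\hat g_k\|+h_k)=0$ when $A$ has uniformly full rank. Byrd et al. [5] and Curtis et al. [6] allowed rank deficiency, but their conclusions leave room for a degenerate limit near which (1) is never passed. Andreani et al. [7, 8] showed that the Newton-Lagrange method can fail in this way. In contrast, augmented Lagrangian and stabilized SQP methods generate approximate KKT sequences without constraint qualifications [9, 10]. Complexity bounds for unscaled tests are known for two-phase and penalty methods [11–13], and lower bounds under Jacobian regularity appear in [14].

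Our starting point is a detail of [3]: the quasi-normal subproblem contains a Levenberg-Marquardt term $\frac\xi2\|d\|^2$ with constant $\xi>0$. On a linear constraint with gradient $a$, the full step multiplies $\theta$ by $\xi/(\|a\|^2+\xi)$. This convergence is quadratic exactly when $\xi=O(\theta)$, as for the standard choices $\xi=\theta^2$ and $\xi=\theta$ [15, 16]. It is therefore natural to ask how small $\xi$ may be.

For the method of Section 3, we answer as follows.

- Under the boundedness and monotonicity assumptions below, the rank assumption can be removed if and only if $\xi$ is *not* $O(\theta)$ (Theorems 7 and 12).
- Under a Łojasiewicz inequality with exponent $\nu\in[1/2,1)$, the choice $\xi=\theta^\delta$, $0\le\delta<1$, has worst-case complexity of exact order $\epsilon^{-2-2\nu/(1-\delta)}$. The choice $\xi=\theta\log(1+1/\theta)$ converges, but has exponential complexity (Theorems 9 and 13).
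- For radius factors $2$ and $1/4$ and a small initial radius, failure with $\xi=O(\theta)$ already occurs on a linear objective with two quadratic constraints. It does so for a broad class of monotone acceptance rules (Theorem 14).

The positive results use a funnel in place of the area filter and restoration phase, so they are not claims about the unmodified algorithm of [3]. The complexity lower bound concerns this method, not all methods.

Section 2 studies the step and Section 3 states the algorithm. Convergence and the upper bound are proved in Section 4, and the examples are constructed in Section 5.

## 2. The Regularization Law and the Composite Step

Fix $w_0>0$. A *law* is a function $\xi:(0,w_0]\to(0,\infty)$ such that $\xi(\theta)$ is nondecreasing and $\xi(\theta)/\theta$ is nonincreasing. Define
$$t(\theta)=\sqrt{\theta/\xi(\theta)},\qquad \bar t=t(w_0).$$
Then $t$ is nondecreasing and $t(\theta)/\sqrt\theta$ is nonincreasing, so $t$ is continuous. Either $t(0+)=0$, which means $\xi(\theta)/\theta\to\infty$, or $t(0+)>0$, which means $\xi=O(\theta)$. In the first case, $t^{-1}(s)$ denotes the largest $\theta$ with $t(\theta)=s$, for $0<s\le\bar t$.

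Let $\xi_k=\xi(\theta_k)$, $t_k=t(\theta_k)$, and $q_k(d)=g_k^Td+\frac12d^TH_kd$ with $H_k$ symmetric. As in [3], the trial point is $x_k^+=x_k+d_k$, where $d_k=d_k^n+d_k^t$. The quasi-normal step $d_k^n$ solves
$$\min\ \|c_k+A_k^Td\|^2+\xi_k\|d\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{2}$$
The tangential step $d_k^t$ is a feasible point of
$$\min\ q_k(d_k^n+d)\quad\text{s.t.}\quad A_k^Td=0,\quad\|d\|\le\Delta_k\tag{3}$$
that achieves, for a fixed $\beta\in(0,1]$, the Cauchy decrease
$$T_k:=q_k(d_k^n)-q_k(d_k)\ge\frac\beta2\chi_k\min\Big\{\Delta_k,\frac{\chi_k}{\|H_k\|}\Big\},\qquad\chi_k=\|W_k^T(g_k+H_kd_k^n)\|.\tag{4}$$
The quotient is read as $+\infty$ if $H_k=0$. An exact solution of (3) satisfies (4).

Let $\bar d_k$ be the unconstrained minimizer in (2), so that $\|d_k^n\|=\min\{\Delta_k,\|\bar d_k\|\}$. Put
$$S(A,\xi,c)=\|(AA^T+\xi I)^{-1/2}Ac\|,\qquad P_k=\frac{S(A_k,\xi_k,c_k)}{\sqrt{\theta_k}},\qquad p_k=\theta_k-\|c_k+A_k^Td_k^n\|.$$
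If $\theta_k=0$, we take $d_k^n$, $\bar d_k$, $t_k$, and $P_k$ to be zero.

**Lemma 1.** *We have*
$$P_k^2\le\theta_k,\qquad\|\bar d_k\|\le t_kP_k,\qquad P_k^2\le\|A_k\|\|\bar d_k\|,\qquad P_k\le\|A_k\|t_k,\tag{5}$$
$$\tfrac12P_k\min\{P_k,\Delta_k/\bar t\}\le p_k\le2P_k^2.\tag{6}$$

*Proof.* Omit the index and assume $\theta>0$. Minimizing the quadratic gives
$$\theta P^2=\theta^2-\min_d\big(\|c+A^Td\|^2+\xi\|d\|^2\big)=\|A^T\bar d\|^2+\xi\|\bar d\|^2=-\bar d^TAc.\tag{7}$$
These three expressions give the first three inequalities in (5), and the fourth follows from them.

For (6) we may assume $P>0$. Let $\zeta=\min\{1,\Delta/(\bar tP)\}$. The step $\zeta\bar d$ is feasible in (2), so convexity yields
$$2\theta p\ge\theta^2-\|c+A^Td^n\|^2\ge\zeta\theta P^2.$$
In the other direction, $\theta p\le\theta^2-\|c+A^Td^n\|^2\le\theta P^2+\xi\|d^n\|^2\le2\theta P^2$. □

**Lemma 2.** *The function $S(A,\xi,\cdot)$ is a seminorm bounded by the Euclidean norm. For all $\xi,\xi'>0$,*
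$$\begin{aligned}S(A,\xi',c)&\le\max\{1,\xi/\xi'\}^{1/2}S(A,\xi,c),\\ S(A_k,\xi,c_k+A_k^Td_k^n)&\le S(A_k,\xi,c_k),\\ S(A',\xi,c)&\le S(A,\xi,c)+2\|A'-A\|\|c\|/\sqrt\xi.\end{aligned}$$

*Proof.* In an orthonormal eigenbasis of $A^TA$, with eigenvalues $\lambda_i$, we have $S^2=\sum_i c_i^2\lambda_i/(\lambda_i+\xi)$. This proves the seminorm statement and the first inequality.

By the optimality conditions of (2), $c_k+A_k^Td_k^n=\xi''(A_k^TA_k+\xi''I)^{-1}c_k$ for some $\xi''>0$. No coordinate in the eigenbasis grows in modulus, which proves the second inequality.

Finally, $S(A',\xi,c)$ is the maximum of $v^TA'c$ subject to $\|A'^Tv\|^2+\xi\|v\|^2=1$. Put $e=\|A'-A\|/\sqrt\xi$. Every such $v$ satisfies $(\|A^Tv\|^2+\xi\|v\|^2)^{1/2}\le1+e$. Hence
$$v^TA'c\le(1+e)S(A,\xi,c)+e\|c\|\le S(A,\xi,c)+2e\|c\|.\qquad\square$$

## 3. The Trust Region Algorithm

Set $\operatorname{pred}_k=-q_k(d_k)$, $\operatorname{ared}_k=f_k-f(x_k^+)$, and
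$$\pi_k=\max\{\operatorname{pred}_k,\|d_k^n\|\}.$$
Iteration $k$ is of *$f$-type* if $\operatorname{pred}_k>\|d_k^n\|$, and of *$h$-type* otherwise. The violation is controlled by a nonincreasing bound $w_k$, an idea taken from the trust funnel method [17]. As in [3], a single radius serves both components of the step.

**Algorithm R**

*Step 0.* Choose a law, $\epsilon>0$, $\Delta_0>0$, $\eta_1,\eta_2\in(0,1)$, $0<\gamma_0\le\gamma_1<1<\gamma_2\le\gamma_3$, and $x_0$ with $\theta_0\le w_0$. Set $k=0$.

*Step 1.* If (1) holds, stop. Otherwise choose $H_k$ and compute $d_k$.

*Step 2.* Accept $x_k^+$ if and only if $\operatorname{pred}_k-\operatorname{ared}_k\le(1-\eta_1)\pi_k$ and
$$\theta(x_k^+)\le\begin{cases}w_k&\text{for $f$-type},\\ \theta_k-\eta_2p_k&\text{for $h$-type}.\end{cases}$$

*Step 3.* After acceptance, set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}\in[\gamma_2\Delta_k,\gamma_3\Delta_k]$. After rejection, set $x_{k+1}=x_k$ and choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$.

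*Step 4.* After an accepted $h$-type step, set $w_{k+1}=\max\{w_k/2,\theta_{k+1}\}$. Otherwise set $w_{k+1}=w_k$. Increase $k$ and return to Step 1.

The choices in Step 3 may follow any deterministic rule based on the data evaluated so far. The tolerance is used only in Step 1. Note that $\theta_k\le w_k$ for all $k$, and that an accepted $f$-type step lowers $f$ by at least $\eta_1\pi_k$.

## 4. The Convergence Properties

The following conditions are in force throughout this section.

*Assumption*

(B1) The iterates and trial points lie in a convex set $\Omega$ on which $|f|$, $\|g\|$, and $\|A\|$ are at most $L$, and $g$ and $A$ are $L$-Lipschitz.

(B2) $\|H_k\|\le L$ for all $k$.

They follow from (A1), (A2), and (A5) of [3]. The rank conditions (A3) and (A4) are not assumed. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants in the assumptions, the law, and the algorithmic parameters other than $\epsilon$.

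Since $\|d_k\|\le2\Delta_k$, Taylor's formula gives
$$|\operatorname{pred}_k-\operatorname{ared}_k|\le4L\Delta_k^2,\qquad\|c(x_k^+)-c_k-A_k^Td_k^n\|\le2L\Delta_k^2.\tag{8}$$
By (5), $\|d_k^n\|\le L\bar t^2$. Consequently,
$$|q_k(d_k^n)|\lesssim\|d_k^n\|,\qquad T_k+\|d_k^n\|\lesssim\pi_k.\tag{9}$$

**Lemma 3.** *If $x_k^+$ is rejected, then $P_k\lesssim\Delta_k$. If the iteration is also of $f$-type, then $\min\{\pi_k,w_k-\theta_k\}\lesssim\Delta_k^2$.*

*Proof.* If the first test in Step 2 fails, then $\pi_k\lesssim\Delta_k^2$ by (8). Thus $\min\{\Delta_k,P_k^2/L\}\lesssim\Delta_k^2$ by (5). Since $P_k\le L\bar t$, this implies $P_k\lesssim\Delta_k$.

If the second test fails, we use $\theta(x_k^+)\le\theta_k-p_k+2L\Delta_k^2$. This gives $p_k\lesssim\Delta_k^2$ for $h$-type, and $w_k-\theta_k+p_k\lesssim\Delta_k^2$ for $f$-type. Now apply (6). □

The next lemma is the key estimate. Together with (5), it shows that $\|d_k^n\|\lesssim t_k\Delta_k$ at every iteration, however singular $A_k$ is.

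**Lemma 4.** *For all $k$, $P_k\lesssim\Delta_k$.*

*Proof.* We choose a large constant $M$, then a large constant $M'$, and show by induction that
$$P_k\le M\Delta_k\quad\text{or}\quad\theta_k\le M'\Delta_k^2.\tag{10}$$
This suffices because $P_k^2\le\theta_k$. For large $M$, the first alternative holds at $k=0$ and, by Lemma 3, after every rejection. Suppose that (10) holds and step $k$ is accepted.

If $\theta_k\le M'\Delta_k^2$, then $\theta_{k+1}\le(M'+2L)\Delta_k^2\le M'\Delta_{k+1}^2$, provided $M'\ge2L/(\gamma_2^2-1)$.

Otherwise $P_k\le M\Delta_k$, and (6) and (8) give
$$|\theta_{k+1}-\theta_k|\le(2M^2+2L)\theta_k/M'.$$
For large $M'$, it follows that $\theta_k/\theta_{k+1}\le\sqrt{\gamma_2}$ and $\theta_{k+1}\ge\Delta_k^2$. By Lemma 2 and (8),
$$\sqrt{\theta_{k+1}}P_{k+1}\le\max\Big\{1,\frac{\xi_k}{\xi_{k+1}}\Big\}^{1/2}\sqrt{\theta_k}P_k+2L\Delta_k^2+\frac{4L\Delta_k\theta_{k+1}}{\sqrt{\xi_{k+1}}}.$$
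Every law satisfies $\xi_k/\xi_{k+1}\le\max\{1,\theta_k/\theta_{k+1}\}$. Therefore
$$P_{k+1}\le(\sqrt{\gamma_2}M+2L+4L\bar t)\Delta_k\le M\Delta_{k+1},$$
provided $M\ge(2L+4L\bar t)/(\gamma_2-\sqrt{\gamma_2})$. The requirements on $M$ do not involve $M'$, so the choices are consistent. □

**Lemma 5.** *At every iteration, $\pi_k\gtrsim P_k^2$. At an $h$-type iteration, $\|\hat g_k\|\lesssim t_k$. At an accepted $h$-type iteration,*
$$w_k-w_{k+1}\gtrsim P_k^2,\qquad f_{k+1}-f_k\lesssim\|d_k^n\|.\tag{11}$$

*Proof.* Since $P_k$ is bounded, Lemma 4 gives $\pi_k\ge\min\{\Delta_k,P_k^2/L\}\gtrsim P_k^2$.

At an $h$-type iteration, (4), (9), (5), and Lemma 4 give
$$\chi_k\min\{\chi_k,\Delta_k\}\lesssim\|d_k^n\|\le t_kP_k\lesssim t_k\min\{t_k,\Delta_k\}.$$
Hence $\chi_k\lesssim t_k$, and $\|\hat g_k\|\le\chi_k+L\|d_k^n\|\lesssim t_k$.

If the step is accepted, then $w_k-w_{k+1}\ge\min\{w_k/2,\eta_2p_k\}$. Here $w_k\ge p_k\gtrsim P_k^2$ by (6) and Lemma 4. Also, $\operatorname{ared}_k\ge T_k-q_k(d_k^n)-\|d_k^n\|$, so (9) completes the proof. □

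For the rest of this section, let $t(0+)=0$. Since $\theta_k\lesssim t_k^2$, there is a constant $C_0$ such that $2h_k\le C_0t_k$ always and $2\|\hat g_k\|\le C_0t_k$ at $h$-type iterations. For $\epsilon\le\min\{1,C_0\bar t\}$, put
$$\theta_*=t^{-1}(\epsilon/C_0),\qquad\text{so that}\qquad\sqrt{\theta_*}\lesssim\epsilon.$$

**Lemma 6.** *The following hold before termination.*

(a) *If $\theta_k\le\theta_*$, then $\|\hat g_k\|>\epsilon/2$ and the iteration is of $f$-type.*

(b) *If $\|\hat g_k\|>\epsilon/2$, then $\pi_k\gtrsim\epsilon\min\{\epsilon,\Delta_k\}$.*

(c) *If $\theta_k\le\theta_*/4$ and $x_k^+$ is rejected, then $\Delta_k\gtrsim\sqrt{\theta_*}$.*

*Proof.* Part (a) follows from the choice of $C_0$ and the failure of (1). In (b), either $\chi_k\ge\epsilon/4$ or $L\|d_k^n\|\ge\epsilon/4$, so (4) and (9) apply.

By (a), $w_k$ is reduced only when $w_k\ge\theta_k>\theta_*$. Hence $w_k\ge\theta_*/2$ throughout, and in (c) we have $w_k-\theta_k\ge\theta_*/4$. Lemma 3, with (a) and (b), now gives $\Delta_k\gtrsim\min\{\epsilon,\sqrt{\theta_*}\}\gtrsim\sqrt{\theta_*}$. □

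**Theorem 7.** *Assume (B1), (B2), and $\xi(\theta)/\theta\to\infty$ as $\theta\to0$. For every $\epsilon>0$, either Algorithm R stops, or there is a subsequence along which $\theta_k$ is bounded away from zero and $A_kc_k\to0$.*

*Proof.* We may take $\epsilon$ small. Suppose neither alternative holds. Since $\|A_kc_k\|\lesssim P_k$, the numbers $P_k$ are bounded away from zero over all large $k$ with $\theta_k>\theta_*/4$. By Lemmas 4 and 6(c), the rejected radii are bounded away from zero. Thus $\inf\Delta_k>0$, and infinitely many steps are accepted.

By Lemma 6(a) and (11), only finitely many accepted steps are of $h$-type. For large $k$, $\pi_k$ is bounded away from zero, by Lemma 5 if $\theta_k>\theta_*$ and by Lemma 6 otherwise. Hence $f_k\to-\infty$, contrary to (B1). □

For a quantitative bound we add a Łojasiewicz inequality, of the form used in [12].

(B3) $\Omega=R^n$, and $\|A(x)c(x)\|\ge\kappa\,\theta(x)^{1+\nu}$ whenever $\theta(x)\le w_0$, where $\kappa>0$ and $1/2\le\nu<1$.

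**Lemma 8.** *Under (B3), $P_k\gtrsim\theta_k^\nu t_k$.*

*Proof.* Omit the index, assume $\theta>0$, and set $M=1+(L+L^2\bar t^2/4)\bar t^2$. Let $d$ minimize $\theta(x+d)^2+2M\xi\|d\|^2$, and put $\hat\theta=\theta(x+d)$. Then $\theta^2-\hat\theta^2\ge2M\xi\|d\|^2$, so $\|d\|^2\le\bar t^2\theta$. Using $\theta\le\bar t^2\xi$, we obtain
$$\|c+A^Td\|^2\le(\hat\theta+L\|d\|^2/2)^2\le\hat\theta^2+(M-1)\xi\|d\|^2.$$
By (7),
$$\theta P^2\ge\theta^2-\hat\theta^2-M\xi\|d\|^2\ge\tfrac12(\theta^2-\hat\theta^2)\ge M\xi\|d\|^2.$$
If $\hat\theta\le\theta/2$, then $P\gtrsim\sqrt\theta\gtrsim\theta^\nu t$. Otherwise, the optimality of $d$ gives
$$2M\xi\|d\|=\|A(x+d)c(x+d)\|\ge\kappa(\theta/2)^{1+\nu},$$
and hence $P^2\gtrsim\theta^{1+2\nu}/\xi=\theta^{2\nu}t^2$. □

**Theorem 9.** *Assume (B1)–(B3) and $\xi(\theta)/\theta\to\infty$. For small $\epsilon$, the number of iterations of Algorithm R is*
$$\lesssim\epsilon^{-2}\,[t^{-1}(\epsilon/C_0)]^{-\nu}.\tag{12}$$

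*Proof.* Put $\Delta_*=\epsilon\theta_*^\nu$. If $\theta_k>\theta_*/4$, then $t_k\ge\epsilon/(2C_0)$, so Lemmas 4 and 8 give $\Delta_k\gtrsim\Delta_*$. By Lemma 6(c), this bound therefore holds at all rejections, and hence at all iterations.

Next we show that $\pi_k\gtrsim\epsilon\Delta_*$ before termination. If $\|\hat g_k\|>\epsilon/2$, this follows from Lemma 6(b). Otherwise $\theta_k^2>\epsilon/2$, and Lemmas 5 and 8 give $\pi_k\gtrsim\theta_k^{1+2\nu}\gtrsim\theta_k^4\gtrsim\epsilon^2$.

Consider the accepted $h$-type iterations, for which $\pi_k=\|d_k^n\|\le t_kP_k$. If $\theta_k\le w_k/2$, then $w_k$ is halved and $\pi_k\le\bar t\sqrt{w_k}$, so these terms have sum $\lesssim1$. If $\theta_k>w_k/2$, then Lemma 8 and (11) give
$$\pi_k\lesssim P_k^2\theta_k^{-\nu}\lesssim\int_{w_{k+1}}^{w_k}w^{-\nu}\,dw,$$
and these terms also have sum $\lesssim1$. By (11), the total increase of $f$ is $\lesssim1$. Since $|f|\le L$, the sum of $\pi_k$ over accepted $f$-type iterations is $\lesssim1$ too.

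The number $K_a$ of accepted steps thus satisfies $K_a\lesssim1/(\epsilon\Delta_*)$. The number $K_r$ of rejected steps satisfies $\Delta_*\lesssim\Delta_0\gamma_3^{K_a}\gamma_1^{K_r}$, so it obeys the same bound. □

## 5. Some Worst-Case Examples

We first prescribe a run and then interpolate its data, as is usual for worst-case examples [18]. The run has two phases. In the first, every step raises $f$ and the funnel contracts. In the second, $f$ decreases, but the narrow funnel forces short steps.

Fix a law, the algorithmic parameters, a radius rule, and $a\ge2$. We choose a small $\mu>0$ and then a small $\tau>0$. In Lemmas 10 and 11, the constants implicit in $\lesssim$ are independent of both.

Write $x=(y,z_1,z_2)$ and put
$$\lambda=10\tau,\qquad s(x)=y-\lambda(z_1+z_2),\qquad\psi=\mu\psi_1.$$
Here $\psi_1$ is a fixed even convex $C^2$ function with bounded first and second derivatives that equals $|s|^a$ on $[-2,2]$. The constraint will be a perturbation of $\psi\circ s$. Let $f$ be a fixed smooth function of $y$, bounded together with its first two derivatives, that equals $-y$ on $[-1,4]$. We use $H_k=0$, solve (3) exactly, and start at $X_0=(1,0,0)$.

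*Stage $j$* consists of the trials made from the $j$th distinct iterate $X_j$. It has a level $\ell_j\in(0,1]$, and in this construction a subscript $j$ refers to the stage:
$$\theta_j=\psi(\ell_j),\quad\sigma_j=\psi'(\ell_j),\quad u_j=\frac{t(\theta_j)}{\bar t},\quad D_j=\frac{\bar t^2\sigma_ju_j}{\gamma_0},\quad N_j=\frac{\sigma_j\theta_j}{\sigma_j^2+\xi(\theta_j)}.$$
For small $\mu$, we have $\sigma_j^2\le a^2\mu\theta_j\le\xi(\theta_j)$. Therefore
$$\tfrac12\gamma_0u_jD_j\le N_j\le\gamma_0u_jD_j,\qquad D_j\lesssim\mu\ell_j.\tag{13}$$

Set $\ell_j=s(X_j)$ up to and including the first index $J$ with $u_J\le\tau$, and set $\ell_j=\ell_J$ afterwards. If $J$ is finite, the construction ends after $\lfloor1/(2\lambda D_J)\rfloor$ stages with $j\ge J$. Let $B=\max\{2\gamma_3,\Delta_0/D_0\}$, and define acute angles by
$$\tan\alpha_j=\begin{cases}\gamma_0\tau/(4B),&j<J,\\ 2\lambda,&j\ge J,\ s(X_j)<\ell_J,\\ \lambda/2,&j\ge J,\ s(X_j)\ge\ell_J.\end{cases}$$
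Let $e_y$ be the unit vector along $y$. Let $E_j$ be the unit vector along $z_1$ for even $j$, and along $z_2$ for odd $j$. We prescribe
$$c(X_j)=\theta_j,\qquad\nabla c(X_j)=\sigma_j(\cos\alpha_j\,e_y-\sin\alpha_j\,E_j).\tag{14}$$
A trial point with radius $\Delta\le D_j$ becomes $X_{j+1}$. At a trial point with $\Delta>D_j$, we prescribe $c=\theta_j+D_j^2$.

**Lemma 10.** *With these data, Algorithm R accepts exactly the trials with $\Delta\le D_j$. Every trial point $x^+$ of stage $j$ satisfies*
$$\gamma_0D_j\le\Delta\le BD_j,\qquad|s(x^+)-\ell_j|\lesssim u_jD_j.\tag{15}$$
*Moreover, $D_j/2\le D_{j+1}\le D_j$, $u_j\ge\tau/2$, and $\|\hat g(X_j)\|\ge\gamma_0\tau/(8B)$.*

*Proof.* Choose $\mu$ so small that $D_0\le\Delta_0$. Then choose $\tau$ so small that $\tau<u_0$, $\lambda\le1/20$, and $\lambda\Delta_0\le u_0D_0$. We argue by induction, adding the claim that $\Delta\le2\gamma_3D_j$ for $j\ge1$.

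By (13), $N_j\le\gamma_0D_j\le\Delta$. Writing $\alpha=\alpha_j$, we therefore have
$$d^n=-N_j(\cos\alpha\,e_y-\sin\alpha\,E_j),\qquad d^t=\Delta(\sin\alpha\,e_y+\cos\alpha\,E_j).$$
It follows that $\|\hat g\|=\sin\alpha\ge\gamma_0\tau/(8B)$, $p=\sigma_jN_j$, and
$$\begin{aligned}\operatorname{pred}&=y^+-y=\cos\alpha\,(\Delta\tan\alpha-N_j),\\ s(x^+)-s(X_j)&=\cos\alpha\,[\Delta(\tan\alpha-\lambda)-N_j(1+\lambda\tan\alpha)].\end{aligned}\tag{16}$$
We shall see that $0<y\le3$ at all points of the run. Thus $\operatorname{ared}=\operatorname{pred}$, and the first test in Step 2 always holds.

*First phase: $j<J$.* Here $\Delta\tan\alpha\le\gamma_0\tau D_j/4<N_j$. Hence $\operatorname{pred}<0$, the iteration is of $h$-type, and trials with $\Delta>D_j$ are rejected. Since $\tan\alpha\le\lambda$, formula (16) gives
$$N_j\le\ell_j-s(x^+)\le\lambda\Delta+2N_j\lesssim u_jD_j\lesssim\mu\ell_j.$$
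We used $\lambda\le10u_j$ for $j\ge1$, and the choice of $\tau$ for $j=0$. For small $\mu$, a trial with $\Delta\le D_j$ thus satisfies
$$\theta_j-\theta_{j+1}\ge N_j\psi'(\ell_j-N_j)\ge\eta_2p,\qquad\theta_{j+1}\ge\tfrac34\theta_j,$$
and it is accepted. Furthermore, $\sigma_{j+1}\ge\frac34\sigma_j$ and $u_{j+1}\ge\sqrt{3/4}\,u_j$. These give $D_j/2\le D_{j+1}\le D_j$ and $u_{j+1}\ge\tau/2$.

At each acceptance in this phase, the ratio $w/\theta$ either becomes $1$ or is multiplied by at most $2/3$. Since $u_j\ge(3/4)^{j/2}u_0$, we have $J\to\infty$ as $\tau\to0$. For small $\tau$, the second phase, if there is one, therefore starts with $w=\theta_J$.

*Second phase: $j\ge J$.* Now $N_j\le\tau\Delta=\lambda\Delta/10$. By (16), $\operatorname{pred}\ge4N_j\cos\alpha>N_j$, so the iteration is of $f$-type. The bound $w=\theta_J$ stays fixed, and exactly the trials with $\Delta\le D_j$ respect it.

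The change in $s$ has modulus at most $2\lambda\Delta$. It is positive when $s(X_j)<\ell_J$ and negative otherwise. Thus $|s(X_j)-\ell_J|\le2\lambda D_J$ throughout this phase. Since $\lambda\le20u_J$, the second bound in (15) follows.

In both phases, a rejection leaves a radius of at least $\gamma_0D_j$. An acceptance increases the radius, to at most $\gamma_3D_j\le2\gamma_3D_{j+1}$. This preserves the radius bounds.

Finally, $z_1,z_2\ge0$ gives $y\ge s>0$. The coordinate $y$ decreases in the first phase. In the second, each trial raises it by at most $2\lambda\Delta$, so the prescribed number of stages keeps $y\le3$. □

**Lemma 11.** *The prescribed data are those of a function $c:R^3\to R$ whose gradient is bounded and Lipschitz, uniformly in $\tau$, and which vanishes on the plane $s=0$. If $t(0+)=0$, then $c$ satisfies (B3) with $\nu=1-1/a$ and with $\kappa$ independent of $\tau$.*

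*Proof.* A trial of stage $j$ changes $z$ by $(\Delta\cos\alpha_j+N_j\sin\alpha_j)E_j$. Two trial points of this stage are therefore at least $(1-\gamma_1)D_j/2$ apart. The points of later stages exceed them by at least $\gamma_0D_j/4$ in the coordinate $E_{j+1}$, which is the reason for alternating the directions. All trial points are at least $\gamma_0D_0/2$ away from $X_0$.

Assign $X_0$ to stage $0$, and put $\rho_j=(1-\gamma_1)\gamma_0D_j/10$. The balls of radius $\rho_j$ about the points of stage $j$, taken over all $j$, are pairwise disjoint. On such a ball, $|s-\ell_j|\lesssim\mu\ell_j$. For small $\mu$, the ball misses the plane $s=0$, and $\sigma_j/2\le\psi'(s)\le2\sigma_j$ on it.

At a center $X$ of stage $j$, let $b_X$ be the prescribed value minus $\psi(s(X))$. Let $v_X$ be the prescribed gradient minus $\nabla(\psi\circ s)(X)$, with $v_X=0$ at rejected points. By (14), (15), and $\tau\le2u_j$,
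$$|b_X|\lesssim D_j^2+\sigma_ju_jD_j\lesssim D_j^2,\qquad\|v_X\|\lesssim\sigma_j\tau+u_jD_j\lesssim D_j.$$
Take a smooth function $\omega$ that is supported in the open unit ball and equals $1$ near the origin. Define
$$c(x)=\psi(s(x))+\sum_j\ \sum_{X\text{ of stage }j}\omega\Big(\frac{x-X}{\rho_j}\Big)\big(b_X+v_X^T(x-X)\big).\tag{17}$$
Each summand has value $\lesssim D_j^2$, gradient $\lesssim D_j$, and Hessian $\lesssim1$. The supports are disjoint, so the partial sums have uniformly Lipschitz gradients. If $J=\infty$, then $\ell_{j+1}\le\ell_j-N_j$ forces $\ell_j\to0$ and $D_j\to0$, so the series and its gradient converge uniformly. This proves the first assertion.

Now let $t(0+)=0$. We have $|\psi'|=a\mu^{1/a}\psi^\nu$ on $[-2,2]$, and $|\psi'|\ge\psi'(2)$ elsewhere. This gives (B3) outside the balls. In a ball of stage $j$, the added gradient is $\lesssim D_j\lesssim t(\mu)\sigma_j$, which is at most $\sigma_j/4$ for small $\mu$. There we obtain
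$$\|\nabla c\|\ge\sigma_j/4=\tfrac14a\mu^{1/a}\theta_j^\nu,\qquad|c|\lesssim\theta_j+D_j^2\lesssim\theta_j,$$
and (B3) follows. □

**Theorem 12.** *Fix any law, parameters, and deterministic radius rule for Algorithm R. The conclusion of Theorem 7 holds for all runs satisfying (B1) and (B2) if and only if $\xi(\theta)/\theta\to\infty$ as $\theta\to0$.*

*If $\xi=O(\theta)$, there is such a run, with $n=3$ and $m=1$, for which $\inf\|\hat g_k\|>0$. It converges to a feasible point from which $f$ has negative slope along a feasible line.*

*Proof.* Sufficiency is Theorem 7. If $t(0+)>0$, take $a=2$ and $\tau<t(0+)/\bar t$. Then $J=\infty$, and by Lemma 10 the algorithm never stops when $\epsilon<\gamma_0\tau/(8B)$. By (13),
$$\ell_{j+1}\le\ell_j-N_j\le\big(1-\mu\,t(0+)^2\big)\ell_j.$$
Thus $\theta_j\to0$, which excludes the second alternative of Theorem 7. Also $\sum D_j<\infty$, so the iterates converge to a point of the feasible plane $s=0$. The direction $(\lambda,1,0)$ lies in this plane, and $f$ has slope $-\lambda$ along it. □

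**Theorem 13.** *Fix $\nu\in[1/2,1)$, a law with $\xi(\theta)/\theta\to\infty$, and any parameters and deterministic radius rule. There are $L,\kappa,C_1>0$ with the following property. For every small $\epsilon$, some run of Algorithm R with $n=3$ and $m=1$ satisfies (B1)–(B3) and takes at least*
$$C_1^{-1}\epsilon^{-2}\,[t^{-1}(C_1\epsilon)]^{-\nu}\tag{18}$$
*iterations. For these $L$ and $\kappa$, the worst-case iteration count $K(\epsilon)$ under (B1)–(B3) therefore satisfies*
$$\begin{aligned}K(\epsilon)&=\Theta\big(\epsilon^{-2-2\nu/(1-\delta)}\big)&&\text{if }\xi(\theta)=\bar\xi\theta^\delta,\ \bar\xi>0,\ 0\le\delta<1,\\ \log K(\epsilon)&=\Theta(\epsilon^{-2})&&\text{if }\xi(\theta)=\theta\log(1+1/\theta).\end{aligned}$$

*Proof.* Take $a=1/(1-\nu)$, fix a small $\mu$, and set $\tau=9B\epsilon/\gamma_0$. By Lemma 10, test (1) fails throughout the constructed run. By Lemma 11, the assumptions hold with constants independent of $\epsilon$.

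The index $J$ is finite, since otherwise $\ell_j\to0$ and $u_j\to0$. We have $\theta_J\le t^{-1}(\bar t\tau)$ and $D_J\lesssim\tau\theta_J^\nu$. The second phase thus has $\lfloor1/(2\lambda D_J)\rfloor\gtrsim\tau^{-2}\theta_J^{-\nu}$ stages, which proves (18).

For the two laws listed, $t^{-1}(s)$ equals $(\bar\xi s^2)^{1/(1-\delta)}$ and $(e^{1/s^2}-1)^{-1}$, respectively. Combine (12) and (18). □

In particular, with the constant $\xi$ of [3], Algorithm R has the exact exponent $2+2\nu$.

The constraint in Theorem 12 is only claimed to have a Lipschitz gradient. Our last example is polynomial, allows $\xi_k=0$, and uses just two properties of the acceptance rule.

(R1) A trial point that increases both $f$ and $\theta$ is rejected.

(R2) A trial point with $\operatorname{ared}_k=\operatorname{pred}_k$ and $\theta(x_k^+)\le\frac12\min_{i\le k}\theta_i$ is accepted.

Algorithm R has both properties when $\eta_2\le1/2$.

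**Theorem 14.** *Let $M>0$ and $\Lambda\ge25M$, and consider*
$$\min\ -y+2^{-10}z_1\quad\text{s.t.}\quad256\Lambda y^2=0,\quad\Lambda(z_1^2+z_2^2-1)=0.\tag{19}$$
*Solve (2) and (3) exactly, with $H_k=0$ and any $0\le\xi_k\le M\theta_k$, taking the least-norm solution of (2) if $\xi_k=0$. Assume (R1) and (R2). Double the radius after acceptance and divide it by four after rejection.*

*If $\Delta_0$ is small enough, the iterates started at $(\Delta_0,0,1)$ satisfy $\|\hat g_k\|\ge2^{-11}$ for all $k$. They converge to a point of the feasible circle at which the tangential derivative of $f$ is nonzero.*

*Proof.* Put $e=\|z\|^2-1$. We show by induction that
$$0<y\le\Delta_0,\qquad0\le e\le2^{15}y^2,\qquad y\le\Delta\le256y,\tag{20}$$
that $z$ stays near $(0,1)$, and that accepted steps have $\Delta\le64y$.

Under (20), $\xi_k\le2^{16}M\Lambda y^2$. The two constraint gradients are orthogonal. The unconstrained quasi-normal step changes $y$ by $-b_1y/2$ and $\|z\|$ by $-b_2e/(2\|z\|)$, where
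$$b_1=\frac{(512\Lambda y)^2}{(512\Lambda y)^2+\xi_k}\in[0.99,1],\qquad b_2=\frac{4\Lambda^2\|z\|^2}{4\Lambda^2\|z\|^2+\xi_k}=1-O(y^2).$$
For small $\Delta_0$, this step has length at most $y$, so it solves (2). The tangential step has length $\Delta$ and is perpendicular to $z$ in the $z$-plane. Hence
$$0.5y\le y^+\le0.505y,\qquad e^+=(1-b_2)e+\frac{b_2^2e^2}{4\|z\|^2}+\Delta^2\in[\Delta^2,\Delta^2+y^2].$$
Consequently,
$$f^+-f\ge0.495y-2^{-10}\cdot257y>0,\qquad\Delta^2\le\theta^+/\Lambda\le\Delta^2+67y^2.\tag{21}$$
By (R1), $\theta_k$ is nonincreasing. Since $\theta\ge256\Lambda y^2$, (R2) accepts every trial with $\Delta\le4y$. This preserves $\Delta\ge y$ and ensures infinitely many acceptances.

After an accepted step with $\Delta\le64y$, we have $e^+\le4097y^2\le2^{15}(y^+)^2$ and $2\Delta\le256y^+$, so (20) persists. If $\Delta\le16y$, the next radius is at most $64y^+$. If $\Delta>16y$, then $\theta^+\le2\Lambda\Delta^2$, whereas the next trial has violation at least $4\Lambda\Delta^2$. That trial is rejected, and the radius becomes $\Delta/2\le64y^+$. In both cases the next accepted step obeys the required bound.

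Thus $y\to0$ geometrically, and the total movement of $z$ is at most $65\Delta_0/0.495$. This closes the induction for small $\Delta_0$. Since $\|\hat g\|=2^{-10}|z_2|/\|z\|$, the conclusions follow. □

The same run occurs in Algorithm A of [3] when its constant $\xi$ is replaced by $\xi_k\le M\theta_k$ and only its monotone area test is used. Here we take the radius factors above, enter each accepted point in the filter, and assume $\eta_1\le1$ and $\alpha_1>0$ in the notation of [3]. The reduction ratio is always $1$. A trial dominated by the current point has a nonpositive area contribution and is rejected. A trial that halves $\theta$ contributes at least $3\kappa_Fh^+$, or $\kappa_F^2$ if the filter is empty, and this exceeds the threshold $\gamma_{\mathcal F}(h^+)^2$ for small $\Delta_0$. Finally, $h^+=O(y^4)$ and $\Delta\ge y$, so restoration is never called.
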